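# A short proof of finite termination for weakly sharp monotone variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Nguyen's finite termination theorems for the inexact proximal point algorithm, applied to a monotone variational inequality on a Hadamard manifold whose solution set is weakly sharp with modulus $\alpha$. The proof rests on one inequality: a step with stepsize $\lambda$ and error $e$ either ends at a solution or lowers the distance to the solution set by at least $\alpha\lambda-\|e\|$. When the stepsizes are bounded away from zero, it follows that the errors need only tend to zero rather than be summable. For the exact algorithm with such stepsizes, the known iteration bound, quadratic in the initial distance, is replaced by an optimal linear one.

**KEYWORDS**

Finite termination; Weak sharpness; Monotone vector fields; Inexact proximal point algorithm; Hadamard manifolds

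## 1. Introduction

Rockafellar [1] and Ferris [2] showed that the proximal point algorithm reaches a minimizer of a convex function after finitely many steps when the minimum is sharp or weakly sharp; see also [3]. Patriksson [4] and Marcotte and Zhu [5] carried weak sharpness over to variational inequality problems (VIP). For weakly sharp monotone VIP in Hilbert spaces, finite termination was studied by Matsushita and Xu [6] and by Al-Homidan, Ansari and Nguyen [7]. The latter paper also bounds the number of exact iterations.

Variational inequalities on Hadamard manifolds go back to Németh [8]. On these manifolds, finite termination under sharpness conditions was proved by Bento and Cruz Neto [9] for convex minimization, and by Wang, Li, López and Yao [10] for singular points of multivalued vector fields. Nguyen [11] treated monotone VIP with a weakly sharp solution set $X^*$ of modulus $\alpha$. For stepsizes bounded away from zero, he proved finite termination with summable errors [11, Theorem 3.4] and with square-summable relative errors [11, Theorem 3.5]. For the exact algorithm with stepsizes at least $\theta>0$, he obtained the bound $1+d^2(x_0,X^*)/(\alpha\theta)^2$ on the number of iterations [11, Theorem 3.6].

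The proofs in [7,9,11] have two stages. One first shows that $d(x_n,x_{n+1})\to0$, and then that a sufficiently short step ends at a solution. In [11], the first stage uses a quasi-Fejér estimate and a lemma on real sequences for summable errors, and a result of Tang and Huang [12] for relative errors. The iteration bound needs a further counting argument.

The aim of this note is to prove all three theorems, under the hypotheses of [11], without these two stages. We show directly that, whenever $x_{n+1}\notin X^*$,
$$d(x_{n+1},X^*)\le d(x_n,X^*)-\alpha\lambda_n+\|e_{n+1}\|,$$
where $\lambda_n$ is the stepsize and $e_{n+1}$ is the error. Summing this inequality proves the theorem on summable errors and gives the bound $\lceil d(x_0,X^*)/(\alpha\theta)\rceil$ for the exact algorithm. For relative errors, one only has to add that the iterates are bounded. The only geometric tools are the comparison inequality for triangles and the obtuse angle property of projections.

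An inequality of this form is known for exact proximal minimization of a convex function with weak sharp minima in $\mathbb R^m$; see Bertsekas [13, Section 5.1]. The idea of following the unsquared distance comes from there. What we add is a short derivation, in a single tangent space, that allows monotone vector fields, nonpositive curvature and errors. We have not compared our error conditions in detail with those of [10], and we claim no priority over that paper for them.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$. We write $\log_x$ for $\exp_x^{-1}:M\to T_xM$, so that $\|\log_xy\|=d(x,y)$. The closed unit ball of $T_xM$ is $\mathbb B_x$. We use two classical facts.

**Proposition 2.1** ([14, Proposition 4.5]). *For all $x,p,q\in M$,*
$$\|\log_xp-\log_xq\|^2=d^2(x,p)+d^2(x,q)-2\langle\log_xp,\log_xq\rangle\le d^2(p,q).\tag{1}$$

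**Proposition 2.2** ([15]). *Let $K\subset M$ be nonempty, closed and geodesically convex. Every $x\in M$ has a unique nearest point $z$ in $K$, and*
$$\langle\log_zx,\log_zq\rangle\le0\quad\text{for all }q\in K.\tag{2}$$

Adding the inequalities (1) at the vertices $x$ and $z$ of a triangle $xzq$ gives the familiar relation
$$d^2(x,z)\le\langle\log_xz,\log_xq\rangle+\langle\log_zx,\log_zq\rangle.\tag{3}$$

The polar of $S\subset T_zM$ is $S^\circ=\{v:\langle v,w\rangle\le0\text{ for all }w\in S\}$. For a closed convex set $K$ and $z\in K$, the normal and tangent cones are
$$N_K(z)=\{\log_zy:y\in K\}^\circ,\qquad T_K(z)=N_K(z)^\circ.$$
In particular, $\log_zy\in T_K(z)$ for every $y\in K$.

Let $X\subset M$ be closed and convex. A vector field $V$ is *monotone* on $X$ if
$$\langle V(x),\log_xy\rangle+\langle V(y),\log_yx\rangle\le0\quad\text{for all }x,y\in X.$$
The solution set of the associated VIP is
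$$X^*=\{x\in X:\langle V(x),\log_xy\rangle\ge0\text{ for all }y\in X\},$$
and it is assumed to be nonempty.

## 3. A descent inequality and finite termination

We begin with the sharpness condition and the algorithm of [11].

**Definition 3.1** ([11, Definition 3.1]). The solution set $X^*$ is *weakly sharp with modulus $\alpha>0$* if
$$\alpha\mathbb B_z\subset V(z)+[T_X(z)\cap N_{X^*}(z)]^\circ\quad\text{for every }z\in X^*.\tag{4}$$

**Remark 1.** As in [11], where normal cones are defined only for closed convex sets, this definition presupposes that $X^*$ is closed and convex. That is automatic when $V$ is continuous and monotone: closedness is clear, and convexity is [16, Corollary 4.7]. Continuity is not used below.

The inexact proximal point algorithm produces points $x_n\in X$, $n\ge0$, such that
$$\langle\lambda_nV(x_{n+1})-e_{n+1}-\log_{x_{n+1}}x_n,\ \log_{x_{n+1}}y\rangle\ge0\quad\text{for all }y\in X,\tag{5}$$
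where $\lambda_n>0$ and $e_{n+1}\in T_{x_{n+1}}M$. Our results hold for every sequence in $X$ satisfying (5). We put
$$D_n=d(x_n,X^*).$$

**Proposition 3.2.** *Let $V$ be monotone on $X$, let $X^*$ be weakly sharp with modulus $\alpha$, and let $\{x_n\}$ satisfy (5). If $x_{n+1}\notin X^*$, then*
$$D_{n+1}\le D_n-\alpha\lambda_n+\|e_{n+1}\|.\tag{6}$$

**Proof.** Write $x=x_{n+1}$, let $z$ be its nearest point in $X^*$, and consider the unit vectors
$$u=\frac{\log_xz}{D_{n+1}}\in T_xM,\qquad v=\frac{\log_zx}{D_{n+1}}\in T_zM.$$
Since $x\in X$ and (2) holds, $v\in T_X(z)\cap N_{X^*}(z)$. So (4) gives $\langle\alpha v-V(z),v\rangle\le0$, and by monotonicity
$$\langle V(x),u\rangle\le-\langle V(z),v\rangle\le-\alpha.$$
Taking $y=z$ in (5), we obtain
$$\langle\log_xx_n,u\rangle\le\lambda_n\langle V(x),u\rangle-\langle e_{n+1},u\rangle\le-\alpha\lambda_n+\|e_{n+1}\|.$$
On the other hand, (3) and (2) give $\langle\log_xq,u\rangle\ge D_{n+1}$ for every $q\in X^*$. Therefore, by (1),
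$$d(x_n,q)\ge\langle\log_xq-\log_xx_n,\ u\rangle\ge D_{n+1}+\alpha\lambda_n-\|e_{n+1}\|.$$
Taking the infimum over $q\in X^*$ proves (6). □

**Remark 2.** The bound $\langle V(x),u\rangle\le-\alpha$ is [11, Proposition 3.2], and we have included its proof. The remaining lines compare the positions of $x_n$ and $X^*$ along the direction $u$ in $T_xM$. Nonpositive curvature ensures that the distance in $M$ is at least the gap seen there.

**Remark 3.** Since $D_n-D_{n+1}\le d(x_n,x_{n+1})$, inequality (6) shows that $x_{n+1}\in X^*$ whenever $d(x_n,x_{n+1})+\|e_{n+1}\|<\alpha\lambda_n$. This contains the abstract criterion [11, Proposition 3.3], which assumes that $(d(x_n,x_{n+1})+\|e_{n+1}\|)/\lambda_n\to0$. We shall not need it.

The main theorem follows by summation. Its last assertion contains [11, Theorem 3.4].

**Theorem 3.3.** *Let $V$ be monotone on $X$, let $X^*$ be weakly sharp with modulus $\alpha$, and let $\{x_n\}$ satisfy (5). Put $c_n=\alpha\lambda_n-\|e_{n+1}\|$. If $c_n\ge0$ for all $n\ge n_0$, then*
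$$D_N\le\max\Big\{0,\ D_{n_0}-\sum_{n=n_0}^{N-1}c_n\Big\}\quad\text{for all }N\ge n_0.\tag{7}$$
*If also $\sum c_n=\infty$, then $x_n\in X^*$ for all large $n$. This conclusion holds in particular when $\liminf\lambda_n>0$ and $\|e_n\|\to0$, and hence when $\liminf\lambda_n>0$ and $\sum\|e_n\|<\infty$.*

**Proof.** By Proposition 3.2, $D_{n+1}\le\max\{0,D_n-c_n\}$ for every $n$. Since $c_n\ge0$ for $n\ge n_0$, induction gives (7). If $\sum c_n=\infty$, the right side of (7) vanishes for all large $N$, and then $x_N\in X^*$ because $X^*$ is closed. Finally, $\liminf\lambda_n>0$ and $\|e_n\|\to0$ imply $\liminf c_n>0$, so both conditions on $c_n$ hold. □

We turn to relative errors and prove [11, Theorem 3.5]. By Theorem 3.3 it suffices to show that the errors tend to zero, which follows once the iterates are bounded. The estimate (8) below is standard; see [12] and, for convex minimization, [17, Lemma 10].

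**Theorem 3.4.** *Let $V$ be monotone on $X$, let $X^*$ be weakly sharp, and let $\{x_n\}$ satisfy (5) with $\liminf\lambda_n>0$. Suppose that*
$$\|e_{n+1}\|\le\eta_n\,d(x_{n+1},x_n),\qquad\sum_{n=0}^\infty\eta_n^2<\infty.$$
*Then $x_n\in X^*$ for all large $n$.*

**Proof.** Fix $q\in X^*$, and put $r_n=d(x_n,q)$ and $s_n=d(x_{n+1},x_n)$. By monotonicity,
$$\langle V(x_{n+1}),\log_{x_{n+1}}q\rangle\le-\langle V(q),\log_qx_{n+1}\rangle\le0.$$
So (5) with $y=q$ gives $\langle\log_{x_{n+1}}x_n,\log_{x_{n+1}}q\rangle\le\eta_ns_nr_{n+1}$. By (1),
$$r_n^2\ge r_{n+1}^2+s_n^2-2\eta_ns_nr_{n+1}\ge(1-\eta_n^2)\,r_{n+1}^2.\tag{8}$$
Choose $k$ with $\sum_{n\ge k}\eta_n^2\le\frac12$. Then $\prod_{n\ge k}(1-\eta_n^2)\ge\frac12$, so $r_n^2\le2r_k^2$ for all $n\ge k$. Hence $\|e_{n+1}\|\le\eta_n(r_n+r_{n+1})\to0$, and Theorem 3.3 applies. □

For the exact algorithm, (7) already counts the iterations.

**Theorem 3.5.** *Let $V$ be monotone on $X$, let $X^*$ be weakly sharp with modulus $\alpha$, and let $\{x_n\}$ satisfy (5) with $e_n=0$ for all $n$. If $N\ge0$ is an integer with*
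$$\alpha\sum_{n=0}^{N-1}\lambda_n\ge d(x_0,X^*),$$
*then $x_N\in X^*$ and $x_n=x_N$ for all $n\ge N$. In particular, if $\lambda_n\ge\theta>0$ for all $n$, one may take*
$$N=\left\lceil\frac{d(x_0,X^*)}{\alpha\theta}\right\rceil.\tag{9}$$

**Proof.** Inequality (7) with $n_0=0$ gives $x_N\in X^*$. Inequality (8) with $q=x_N$ and $\eta_n=0$ shows that $d(x_n,x_N)$ is nonincreasing in $n$, so it vanishes for $n\ge N$. □

**Remark 4.** Theorem 3.5 implies [11, Theorem 3.6]. Indeed, take $N$ as in (9) and put $\kappa=\max\{N-1,0\}$. The algorithm terminates within $\kappa+1$ iterations. Since $\kappa$ is an integer with $0\le\kappa\le d(x_0,X^*)/(\alpha\theta)$,
$$\kappa\le\kappa^2\le\frac{d^2(x_0,X^*)}{\alpha^2\theta^2}.$$

We end with an example in which the estimates are attained.

**Example 3.6.** Let $M=\mathbb R$, $X=[0,\infty)$ and $V\equiv\alpha>0$. Then $V$ is monotone and $X^*=\{0\}$. The right side of (4) is $(-\infty,\alpha]$, so $X^*$ is weakly sharp with modulus $\alpha$. For errors $e_{n+1}\ge0$, the iteration (5) reads
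$$x_{n+1}=\max\{0,\ x_n-\alpha\lambda_n+e_{n+1}\}.$$
Thus equality holds in (6) and (7). With zero errors and $\lambda_n=\theta$, the algorithm takes exactly the number of steps given by (9). If $c_n\ge0$ for all $n$ and $\sum c_n<\infty$, a sequence starting at $x_0>\sum c_n$ never reaches $X^*$. Hence the bound (9) cannot be lowered, and the condition $\sum c_n=\infty$ in Theorem 3.3 cannot be dropped.
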